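\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[scale=0.76]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ds}{\mathrel{\underset{\sim}{\sqsubset}}}
\newcommand{\subs}{\sqsubseteq}
\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\KB}{\mathcal{KB}}
\newcommand{\ent}[1]{\models^{\exists}_{\mathsf{#1}}}
\newcommand{\Ack}{\textsc{Ack}}
\newcommand{\HAck}{\textsc{HAck}}
\newcommand{\alt}{\mathrm{alt}}
\newcommand{\BA}{\mathfrak{B}}
\newcommand{\cn}[1]{\mathsf{#1}}

\title{The Price of Lifting Defeasible Subsumption\\ through Existential Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
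\maketitle

\begin{abstract}
Defeasible description logics in the style of Kraus, Lehmann and Magidor (KLM) do not apply defaults inside quantifiers. We determine what happens to TBox reasoning in \ALC\ when the missing inference is imposed as an unrestricted postulate: if $C$s are usually $D$s, then instances of $\exists r.C$ are usually instances of $\exists r.D$. Two representation results show that, for preferential and for rational subsumption, this postulate corresponds exactly to a confluence condition between roles and the typicality order. Without the postulate, preferential, modular and ranked entailment coincide and are \textsc{ExpTime}-complete. With it, and with no bound on the number of concept and role names, preferential entailment is decidable and hyper-Ackermann-complete, modular entailment is Ackermann-complete, and entailment with natural-number ranks is undecidable. Hence no rational closure operator that obeys the postulate, and is consistent whenever possible, is primitive recursive. If it is based on ranked models, it is not even computable.
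\end{abstract}

\section{Introduction}

An ontology written in a description logic (DL) describes objects largely through the objects they are related to. If some of its statements hold only usually, one would like them to apply to those related objects too. Given that bosses are usually responsible, someone whose superior is a boss should usually have a responsible superior. Classical subsumption behaves in this way, since $C\subs D$ yields $\exists r.C\subs\exists r.D$. The corresponding rule for defeasible subsumption is
\[
(\exists)\quad\frac{C\ds D}{\exists r.C\ds\exists r.D}.
\]

Britz, Casini, Meyer, Moodley, Sattler and Varzinczak~\cite{B19} develop the KLM approach~\cite{KLM,LM92} for \ALC. They order the objects of an interpretation by typicality, characterise rational closure by one big ranked model, and decide it in exponential time. Rational closure does not obey~$(\exists)$. Its neglect of quantified concepts was pointed out by Pensel and Turhan~\cite{PT}. Britz et al.\ end their analysis with this defect and leave its semantic explanation open~\cite[Section~5.2]{B19}. The limitation is still recorded in recent work~\cite{CS26}.

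Our aim is to find out what becomes of the framework when $(\exists)$ is required. We (\emph{i})~identify the condition on interpretations that the rule expresses, (\emph{ii})~determine the exact complexity of the resulting notions of entailment, and (\emph{iii})~derive lower bounds for every consistency-preserving closure operator that obeys the rule. The answer to~(\emph{ii}) is as follows.

\begin{center}
\begin{tabular}{lll}
Entailment & without $(\exists)$ & with $(\exists)$\\\hline
preferential & \textsc{ExpTime}-complete & hyper-Ackermann-complete\\
modular & the same relation & Ackermann-complete\\
ranked & the same relation & $\Pi^0_1$-complete
\end{tabular}
\end{center}

The language is unchanged throughout, and only one rule is added. Our results concern \ALC\ without ABoxes, and the rule as a postulate for all concepts and roles. The lower bounds use unboundedly many concept and role names. They do not apply to systems that lift a default only where it is not defeated.

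Section~\ref{s:prelim} fixes the notation. Section~\ref{s:found} introduces confluent interpretations and the representation results. Section~\ref{s:ent} treats the three entailment relations, and Section~\ref{s:closure} draws the consequences for rational closure. Related work and open questions follow. The proofs are in the appendix.

\section{Logical preliminaries}\label{s:prelim}

Concepts of \ALC\ are built from countably infinite sets of concept and role names using $\top,\bot,\lnot,\sqcap,\sqcup$ and $\exists r$, with the usual semantics. We read $\forall r.C$ as $\lnot\exists r.\lnot C$. A \emph{defeasible concept inclusion} (DCI) has the form $C\ds D$, and a \emph{knowledge base} $\KB$ is a finite set of DCIs. A classical inclusion $C\subs D$ abbreviates $C\sqcap\lnot D\ds\bot$~\cite[Lemma~2]{B19}.

A relation $\ds$ on concepts is \emph{preferential} if $\top\ds\bot$ fails (Cons) and it is closed under
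\begin{gather*}
\text{(Ref)}\ C\ds C\qquad
\text{(LLE)}\ \frac{\models C\equiv D,\ \ C\ds E}{D\ds E}\qquad
\text{(RW)}\ \frac{C\ds D,\ \ \models D\subs E}{C\ds E}\\
\text{(And)}\ \frac{C\ds D,\ C\ds E}{C\ds D\sqcap E}\qquad
\text{(Or)}\ \frac{C\ds E,\ D\ds E}{C\sqcup D\ds E}\qquad
\text{(CM)}\ \frac{C\ds D,\ C\ds E}{C\sqcap D\ds E}.
\end{gather*}
It is \emph{rational} if moreover $C\ds D$ implies $C\ds\lnot E$ or $C\sqcap E\ds D$ (RM).

A \emph{preferential interpretation} is a DL interpretation with a smooth strict partial order $\prec$ on its domain. Throughout, $x\preceq y$ means that $x\prec y$ or $x=y$. \emph{Smoothness} is meant as in~\cite{KLM}: for every instance $x$ of a concept $C$ there is a minimal instance $z$ of $C$ with $z\preceq x$. The interpretation \emph{satisfies} $C\ds D$ if all minimal instances of $C$ are in $D$. The DCIs it satisfies form its \emph{induced relation}, which is preferential~\cite{KLM}.

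An order is \emph{modular} if incomparability is transitive. Its incomparability classes, called \emph{levels}, are then linearly ordered. Modular interpretations induce rational relations~\cite{LM92}. A modular interpretation is \emph{ranked} if its levels are ordered like an initial segment of $\mathbb N$.

We use the complexity classes of Schmitz~\cite{Sch}. Let $F_0(k)=k+1$, $F_{j+1}(k)=F_j^{k+1}(k)$ and $F_\omega(k)=F_{k+1}(k)$, and continue this hierarchy in the standard way up to $F_{\omega^\omega}$. The class \Ack\ consists of the problems solvable in time $F_\omega(h(n))$ for some primitive recursive $h$. The class \HAck\ consists of those solvable in time $F_{\omega^\omega}(h(n))$ for some multiply recursive $h$. Hardness refers to reductions of the same kind as $h$. Neither class changes if the time bound is composed with an elementary function. An \Ack-hard problem is not primitive recursive, and $\Ack\subsetneq\HAck$.

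A sequence in a quasi-order is \emph{bad} if no term is less than or equal to a later one.

\begin{fact}[\cite{FFSS,SS,Sch}]\label{f:length}
Fix an increasing polynomial $g$, and consider bad sequences whose $i$-th term has size at most $g^i(n)$. In $\mathbb N^d$ with the product order their length is at most $F_\omega(h(d+n))$, for a primitive recursive $h$. For words over $d$ letters with the (scattered) subword order it is at most $F_{\omega^\omega}(h(d+n))$, for a multiply recursive $h$.
\end{fact}

A \emph{lossy channel system} has finitely many transitions $(q,!a,q')$ and $(q,?a,q')$. The first kind leads from a configuration $(q,x)$ to $(q',x')$ whenever $x'$ is a subword of $xa$. The second does so whenever $ax'$ is a subword of $x$.

\begin{fact}[\cite{CS08}; see {\cite[Section~6]{Sch}}]\label{f:lcs}
It is \HAck-complete to decide whether all runs of a lossy channel system from $(q_0,\varepsilon)$ are finite.
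\end{fact}

\section{Foundations for defeasibility under quantifiers}\label{s:found}

\subsection{The lifting rule}

\begin{definition}[$\exists$-Closed Relation]
A relation $\ds$ is \textbf{$\exists$-closed} if it satisfies $(\exists)$ for all concepts $C,D$ and all role names $r$.
\end{definition}

The case $D=\bot$ is the property (Norm) of~\cite{B19}, which holds in every interpretation.\footnote{When (LLE) and (RW) refer to validity, as here, (Norm) does not follow from the KLM properties. The rational relation defined by $\models C\sqcap\lnot A\subs D$ contains $A\ds\bot$ but not $\exists r.A\ds\bot$. We therefore do not rely on the representation results of~\cite{B19}.} Thus $(\exists)$ extends to defeasible information what the semantics already does for classical information.

\begin{example}\label{e:boss}
Britz et al.\ illustrate quantifier neglect with the following axioms, where $s$ stands for ``has as superior'':
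\[
\cn{Boss}\subs\cn{Worker}\sqcap\lnot\exists s.\cn{Worker},\qquad
\cn{Boss}\ds\cn{Responsible},\qquad \cn{Worker}\ds\exists s.\cn{Boss}.
\]
Rational closure misses $\cn{Worker}\ds\exists s.\cn{Responsible}$. The rule gives $\exists s.\cn{Boss}\ds\exists s.\cn{Responsible}$. By (RM) and the derived rule Cut, every $\exists$-closed rational extension has the desired conclusion, unless it contains $\exists s.\cn{Boss}\ds\lnot\cn{Worker}$. If we add that only workers have superiors, (CM) and Cut yield the conclusion outright.
\end{example}

The rule is demanding. For instance, $\top\ds\lnot S$ and $\top\subs\forall r.S$ together make $r$ empty. So it is already a non-trivial question whether a knowledge base can be extended consistently under the rule.

\subsection{Confluent semantics and representation results}

In a preferential interpretation the roles and the order are chosen independently. The following condition connects them.

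\begin{definition}[Confluent Interpretation]
A preferential interpretation is \textbf{confluent} if, for every role $r$, whenever $x\,r\,y$ and $z\prec y$ there is $x'\preceq x$ with $x'\,r\,z$.
\end{definition}

That is, anything more typical than a filler of $x$ is a filler of $x$ or of something more typical than $x$. Example~\ref{e:boss} has a confluent model with two workers $w\prec b$, where $b$ is a responsible boss and $s=\{(w,w),(w,b)\}$.

\begin{theorem}[Representation Result, Preferential Case]\label{t:reppref}
A relation is preferential and $\exists$-closed if and only if it is induced by a confluent preferential interpretation.
\end{theorem}

\begin{theorem}[Representation Result, Rational Case]\label{t:reprat}
A relation is rational and $\exists$-closed if and only if it is induced by a confluent modular interpretation.
\end{theorem}

The proofs are in Appendices~\ref{a:reppref} and~\ref{a:reprat}. These theorems give a semantic account of the failure of $(\exists)$: it fails exactly when no interpretation inducing the relation is confluent. The big ranked model of~\cite{B19} is obtained by merging models level by level. This operation does not preserve confluence, and no other way of merging could.

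\begin{example}\label{e:merge}
Let $\KB$ consist of $A_i\sqcup B_i\ds\lnot B_i$ and $\top\subs\forall r_i.\lnot A_{3-i}$, for $i=1,2$. Each concept $E_i=\exists r_i.B_i$ is non-empty in a confluent ranked model: take an $A_i$ below a $B_i$, each with an $r_i$-loop. Both concepts are non-empty in the disjoint union of these two models, which is confluent and preferential.

They are never both non-empty in a confluent modular model. There would be $b_i\in B_i$ with an $r_i$-predecessor, and $a_i\in A_i$ with $a_i\prec b_i$. By confluence, $a_{3-i}\not\prec b_i$. The levels of these objects would then satisfy $a_1<b_1\le a_2<b_2\le a_1$.
\end{example}

\section{Entailment under the lifting rule}\label{s:ent}

\begin{definition}[Entailment]
Let $\alpha$ be a DCI. We write $\KB\ent{pref}\alpha$ if $\alpha$ belongs to every $\exists$-closed preferential relation containing $\KB$. We define $\ent{mod}$ likewise using $\exists$-closed rational relations, and $\ent{rank}$ using $\exists$-closed relations induced by ranked interpretations.
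\end{definition}

Without $\exists$-closure the three notions coincide~\cite{B19} and are \textsc{ExpTime}-complete~\cite{G09}. In each theorem below, the lower bound already holds for $\alpha=(\top\ds\bot)$, that is, for inconsistency.

\subsection{Preferential entailment}

\begin{theorem}\label{t:pref}
Deciding $\KB\ent{pref}\alpha$ is \HAck-complete.
\end{theorem}

The objects below $x$ can be thought of as a word. Passing from $x$ to an $r$-filler, confluence allows the letters of this word to be relabelled, lost or repeated. New letters can come only from $x$ itself, and they appear at the upper end. A DCI can test the letter at the lower end. The word therefore behaves like a lossy channel. Appendix~\ref{a:pref} turns this observation into both bounds.

\subsection{Modular entailment}

\begin{theorem}\label{t:mod}
Deciding $\KB\ent{mod}\alpha$ is \Ack-complete. The upper bound also holds for deciding whether some $\exists$-closed rational relation contains one given finite set of DCIs and avoids another.
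\end{theorem}

There is now a single sequence of levels, and each role embeds part of it into itself. For the upper bound (Appendix~\ref{a:upper}) we cut this sequence into single levels and homogeneous intervals. For the lower bound (Appendix~\ref{a:lower}) we use self-embeddings to verify a computation. This is sound only if the part of the model that holds the computation changes label finitely often. The main step is a knowledge base that forces finitely many changes but permits Ackermannian many.

\subsection{Ranked entailment}

Below any object of a ranked interpretation there are only finitely many levels. The same verification then works for computations of any length.

\begin{theorem}\label{t:rank}
$\KB\ent{rank}\alpha$ if and only if every finite confluent modular model of $\KB$ satisfies $\alpha$. This problem is $\Pi^0_1$-complete.
\end{theorem}

In particular, the three entailment relations are distinct, $\ent{mod}$ lacks the finite-model property, and $\ent{rank}$ has no effective axiomatisation.

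\section{Consequences for rational closure}\label{s:closure}

The three relations above are monotonic. Their lower bounds nevertheless apply to non-monotonic closures, however these select their conclusions.

\begin{definition}[Faithful Operator]
Let $\mathcal C$ be a class of preferential relations. An operator is \textbf{faithful to $\mathcal C$} if it maps each $\KB$ to a member of $\mathcal C$ containing $\KB$ when there is one, and to the set of all DCIs otherwise. Its \emph{membership problem} asks, given $\KB$ and $\alpha$, whether $\alpha$ is in the image of $\KB$.
\end{definition}

Rational closure is faithful to the class of relations induced by ranked interpretations, and its membership problem is in \textsc{ExpTime}~\cite{B19}.

\begin{corollary}\label{c:op}
The membership problem of an operator faithful to $\mathcal C$ is
\begin{enumerate}
\item \HAck-hard, if $\mathcal C$ is the class of $\exists$-closed preferential relations;
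\item \Ack-hard, if $\mathcal C$ is the class of $\exists$-closed rational relations;
\item undecidable, if $\mathcal C$ is the class of $\exists$-closed relations induced by ranked interpretations.
\end{enumerate}
In the first two cases some faithful operator has a decidable membership problem.
\end{corollary}

\begin{proof}
A faithful operator yields $\top\ds\bot$ exactly when the corresponding entailment relation does. This gives the lower bounds. In the first case, $\ent{pref}$ is itself a decidable faithful operator.

In the second case, first test consistency. If $\KB$ is consistent, go through all DCIs in a fixed order. Reject each one if some $\exists$-closed rational extension of $\KB$ omits it and agrees with the earlier decisions, and accept it otherwise. This is effective by Theorem~\ref{t:mod}. Each instance of a postulate involves finitely many DCIs, so the accepted DCIs form an $\exists$-closed rational relation containing $\KB$.
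\end{proof}

Thus, whatever ranked model one puts in place of the big ranked model, one cannot have the rule, decidability, and consistency whenever possible, all at once.

\section{Related work}

A first-order form of $(\exists)$ is one of the quantifier rules proposed by Lehmann and Magidor~\cite{LM90}. We know of no earlier decidability or complexity result for the rule in a DL. Rational closure for \ALC\ goes back to Casini and Straccia~\cite{CS10}, with semantic accounts in~\cite{G15,B19}.

Pensel and Turhan~\cite{PT} address quantifier neglect in $\mathcal{EL}_\bot$ by making role successors in canonical models as typical as possible. C\^amara and Turhan~\cite{CT} extend this to $\mathcal{ELI}_\bot$. These constructions lift a default when it is not defeated, and are not faithful operators in our sense. Corollary~\ref{c:op} shows that in \ALC\ some concession of this kind is necessary for elementary complexity.

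Confluence is a familiar frame condition in intuitionistic modal logic~\cite{PS}. Gabelaia, Kurucz, Wolter and Zakharyaschev~\cite{GKWZ} use well-quasi-orders and lossy channels for expanding products of modal logics, and we owe that general strategy to them. Their languages have a modal operator for each relation, whereas our concepts cannot mention $\prec$ at all.

Several other tools are borrowed. The grounded sets of Appendix~\ref{a:reppref} reflect the link between preferential logic and antimatroids~\cite{Marti}. Patterns are a form of simple regular expressions~\cite{ACBJ}, and we search them as in well-structured systems~\cite{FS}. The splitting step of Appendix~\ref{a:upper} adapts the usual decomposition of words that avoid a subword~\cite{SS}. Undecidability through subword constraints appears in~\cite{HSZ}, and the weak computation of fast-growing functions by lossy devices in~\cite{Schn}.

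\section{Concluding remarks}

We have shown that:
\begin{enumerate}
\item lifting defaults through existential restrictions corresponds to confluence;
\item under this rule, preferential, modular and ranked entailment in \ALC\ are complete for \HAck, \Ack\ and $\Pi^0_1$, respectively;
\item the lower bounds apply to every faithful closure operator.
\end{enumerate}
The decidable rational operator of Corollary~\ref{c:op} depends on an arbitrary enumeration, and we do not propose it for use. Example~\ref{e:merge} shows that some choice cannot be avoided. We leave open the complexity for a fixed number of roles and for $\mathcal{EL}_\bot$, and whether decidability survives inverse roles or ABoxes.

\appendix

\section{Proof of Theorem~\ref{t:reppref}}\label{a:reppref}

\subsection{If part}

Let a confluent interpretation satisfy $C\ds D$, and let $x$ be minimal in $\exists r.C$. Take $y\in C$ with $x\,r\,y$, and $z\preceq y$ minimal in $C$. There is $x'\preceq x$ with $x'\,r\,z$. As $x'\in\exists r.C$, we have $x'=x$. Since $z\in D$, it follows that $x\in\exists r.D$.

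\subsection{Only-if part}

Given finitely many DCIs, let $\Gamma$ be the closure of their concepts under subconcepts and single negation. A \emph{type} is a maximal propositionally consistent subset of $\Gamma$, and $T$ is the set of types. Put
\[
r(t)=\{s\in T\mid \text{for all }\exists r.E\in\Gamma,\ E\in s\text{ implies }\exists r.E\in t\},\qquad r(X)=\bigcup_{t\in X}r(t).
\]

\begin{definition}[Good Word]
Every word over $T$ is $0$-good. A word $t_1\cdots t_k$ is $(n+1)$-good if the following hold at each position $i$.
\begin{itemize}
\item[(G1)] If $C'\ds D'$ is in $\KB$, $C'\in t_i$ and $D'\notin t_i$, then $C'\in t_j$ for some $j<i$.
\item[(G2)] For each $\exists r.E\in t_i$ there is an $n$-good word $\tau s$ with $E\in s$, $s\in r(t_i)$ and $\tau\in r(t_1)^*\cdots r(t_i)^*$.
\end{itemize}
\end{definition}

Prefixes of $n$-good words are $n$-good, and $(n+1)$-good words are $n$-good. The conditions at a position are preserved when letters are inserted before it. By (G1), the letters of a $1$-good word respect the classical inclusions of $\KB$.

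\begin{lemma}\label{l:good}
The following are equivalent.
\begin{itemize}
\item[(a)] $\KB\not\ent{pref}C\ds D$.
\item[(b)] For every $n$ there is an $n$-good word $\tau t$ with $C\in t$, $D\notin t$, and $C$ in no letter of $\tau$.
\item[(c)] Some confluent preferential model of $\KB$ does not satisfy $C\ds D$.
\end{itemize}
\end{lemma}

\begin{proof}
The if part gives (c)$\Rightarrow$(a).

(a)$\Rightarrow$(b). Let $\ds$ be a relation witnessing (a). Work with concepts modulo equivalence. Let $\BA_0$ be the Boolean algebra generated by $\Gamma$. Let $\BA_{m+1}$ be generated by $\BA_m$ and the concepts $\exists r.X$ with $X\in\BA_m$ and $r$ occurring in $\Gamma$. These algebras are finite. We view their members as sets of atoms, and each atom determines a type.

For $X\in\BA_m$, let $\nu(X)$ be the least $Y\in\BA_m$ with $X\ds Y$. It exists by (And), and $\nu(X)\subseteq X$ by (Ref). By (Or) and (CM), respectively,
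\[
X\subseteq Y\ \Rightarrow\ \nu(Y)\cap X\subseteq\nu(X),\qquad\qquad
\nu(Y)\subseteq X\subseteq Y\ \Rightarrow\ \nu(X)\subseteq\nu(Y).
\]
Call $S\in\BA_m$ \emph{grounded} if $\nu(X)$ meets $S$ whenever $X\in\BA_m$ does. The empty set is grounded. We need two observations.

(1) If $S$ is grounded and $a\in\nu(\lnot S)$, then $S\cup\{a\}$ is grounded. Indeed, if $a\in X\subseteq\lnot S$ then $a\in\nu(X)$. If $S'\supsetneq S$ is grounded, then $\nu(\lnot S)$ meets $S'$. So one can pass from $S$ to $S'$ through grounded sets, adding one atom at a time.

(2) If $S\in\BA_{m+1}$ is grounded, then so is the set $r[S]$ of those atoms $b$ of $\BA_m$ for which $\exists r.b$ meets $S$. Indeed, if $X$ meets $r[S]$, then $\exists r.X$ meets $S$, and hence so does $\nu(\exists r.X)$. By $(\exists)$ we have $\nu(\exists r.X)\subseteq\exists r.\nu(X)$. So $\nu(X)$ meets $r[S]$.

Call a word of atoms \emph{legal} if the letters of each prefix form a grounded set. We show by induction on $n$ that the types of a legal word over $\BA_n$ form an $n$-good word. Let $a_1\cdots a_k$ be legal over $\BA_{n+1}$. If $a_i$ is its first letter in $C'$, then $a_i\in\nu(C')$, which gives (G1). For (G2), let $a_i\in\exists r.E$. The sets $S_j=r[\{a_1,\dots,a_j\}]$, for $0\le j\le i$, are increasing and grounded. By (1), some legal word lists $S_1\setminus S_0$, then $S_2\setminus S_1$, and so on. Append an atom of $r[\{a_i\}]\cap E$. The result is still legal. The atoms in $r[\{a_j\}]$ have types in $r(t_j)$, where $t_j$ is the type of $a_j$. So (G2) follows from the induction hypothesis.

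Finally, take a maximal grounded $S\in\BA_n$ disjoint from $C$. By (1) and maximality, $\nu(\lnot S)\subseteq C\subseteq\lnot S$, so $\nu(C)\subseteq\nu(\lnot S)$. Since $C\ds D$ fails, there is $a\in\nu(C)\setminus D$. A legal listing of $S$ followed by $a$ is legal, and gives (b).

(b)$\Rightarrow$(c). Build a finite interpretation $\mathcal M_n$ from \emph{columns}, that is, words whose positions are ordered from left to right. Different columns are incomparable. The word of (b) is the column of depth $0$. For every column of depth $d<n$ and every instance of (G2) in it, attach a new column of depth $d+1$ spelling the $(n-d-1)$-good witness. Give each of its positions the $r$-predecessor indicated by the factorisation in (G2). Interpret concept names according to the types.

The predecessor maps are monotone, so $\mathcal M_n$ is confluent. It is smooth because it is finite. By induction, for $E\in\Gamma$ of quantifier depth $q$, an object of depth at most $n-q$ is in $E$ if and only if its type contains $E$.

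Now take a constant $c$ and unary predicates $U_0,U_1,\dots$. Consider the first-order theory stating that:
\begin{itemize}
\item $\prec$ is a strict partial order, smooth for every concept, and confluence holds;
\item $c\in U_0$, and $c$ is minimal in $C$ but is not in $D$;
\item each $U_d$ is downward closed, and its role successors lie in $U_{d+1}$;
\item for each $d$ and each $C'\ds D'$ in $\KB$, the minimal instances of $C'$ that lie in $U_d$ are in $D'$.
\end{itemize}
Every finite part holds in $\mathcal M_n$ for large $n$, with $U_d$ the set of objects of depth $d$. By compactness the theory has a model. In it, $\bigcup_dU_d$ is closed downwards and under roles. Restricting to this set preserves concept membership, minimality, smoothness and confluence, and gives (c).
\end{proof}

Let $\ds$ be preferential and $\exists$-closed, and let $\alpha$ be a DCI outside it. By Lemma~\ref{l:good}, every finite part of $\ds$ has a confluent model refuting $\alpha$. All the conditions involved are first-order, so by compactness the whole relation has such a model. Take the disjoint union of these models over all such $\alpha$; there is at least one by (Cons). The union is smooth and confluent, and it satisfies a DCI if and only if every summand does. So it induces~$\ds$.\qed

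\section{Proof of Theorem~\ref{t:reprat}}\label{a:reprat}

The if part follows from Appendix~\ref{a:reppref}. Conversely, let $\ds$ be rational and $\exists$-closed. Apply the representation theorem of~\cite{LM92} to the concepts, viewed as a compact propositional language. It gives a map $\kappa$ from concepts modulo equivalence into a linear order with greatest element $\infty=\kappa(\bot)$, such that $\kappa(C\sqcup D)=\min(\kappa(C),\kappa(D))$ and
\[
C\ds D\quad\text{iff}\quad\kappa(C)=\infty\ \text{ or }\ \kappa(C)<\kappa(C\sqcap\lnot D).
\]
The concepts whose rank lies in a given non-empty final segment form an ideal. Hence:
\begin{itemize}
\item[$(*)$] A filter base whose ranks lie in a proper initial segment extends to an ultrafilter whose ranks lie in that segment.
\end{itemize}

The domain consists of the ultrafilters with no member of rank $\infty$. It is non-empty by (Cons) and $(*)$. An ultrafilter satisfies the concept names it contains. Put $u\,r\,v$ if $\exists r.C\in u$ for all $C\in v$. Let $I(u)$ be the initial segment generated by the ranks of the members of $u$, and put $u\prec v$ if $I(u)\subsetneq I(v)$. This order is modular.

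By induction, $u$ is an instance of $C$ if and only if $C\in u$. For the only non-trivial step, let $\exists r.C\in u$. The ideal $\{E\mid\exists r.E\notin u\}$ omits $C$. By $(\exists)$ it contains every concept of rank $\infty$. So an ultrafilter that contains $C$ and avoids this ideal is an $r$-successor of $u$ in the domain.

Let $\kappa(C)<\infty$. By $(*)$, some instance $u$ of $C$ has $\max I(u)=\kappa(C)$. These instances are exactly the minimal ones, and they lie below all others. This gives smoothness. By $(*)$ again, one of them contains $\lnot D$ if and only if $\kappa(C\sqcap\lnot D)=\kappa(C)$. So the induced relation is $\ds$.

For confluence, let $u\,r\,v$ and $z\prec v$, and suppose that $u\,r\,z$ fails. Choose $Z_0\in z$ with $\exists r.Z_0\notin u$, and $D\in v$ with $\kappa(D)\notin I(z)$. Then $E=\exists r.D\sqcap\lnot\exists r.Z_0$ belongs to $u$. For each $Z\in z$ with $\models Z\subs Z_0$ we have $\kappa(Z)<\kappa(D)$, and so $Z\sqcup D\ds Z$. The rule gives $\exists r.Z\sqcup\exists r.D\ds\exists r.Z$, whence $\kappa(\exists r.Z)<\kappa(E)$. By $(*)$, the filter base formed by these concepts $\exists r.Z$ extends to some $u'$ all of whose ranks are below $\kappa(E)$. Then $u'\prec u$ and $u'\,r\,z$.\qed

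\section{Proof of Theorem~\ref{t:pref}}\label{a:pref}

\subsection{Upper bound}

A \emph{pattern} is a word $P=A_1\cdots A_k$ of subsets of $T$, and $L(P)=A_1^*\cdots A_k^*$. A \emph{goal} is a pair $(P,t)$ with $t\in T$. It is \emph{$n$-viable} if $\tau t$ is $n$-good for some $\tau\in L(P)$. Let $A$ be the set of types without $C$. By Lemma~\ref{l:good}, $C\ds D$ is not entailed if and only if one of the finitely many goals $(A,t)$ with $C\in t$ and $D\notin t$ is $n$-viable for all $n$.

A \emph{plan} for $(A_1\cdots A_k,t)$ has two parts. The first is a word $\sigma_1\cdots\sigma_kt$ satisfying (G1), in which $\sigma_j$ lists a set $X_j\subseteq A_j$ without repetitions. The \emph{context} of an occurrence of $u$ in $\sigma_j$ is the pattern $X_1\cdots X_{j-1}X$, where $X$ is the set of letters before $u$ in $\sigma_j$. The context of the final $t$ is $X_1\cdots X_k$. The second part selects, for every occurrence $u$ and every $\exists r.E\in u$, some $s\in r(u)$ with $E\in s$. If the context is $Y_1\cdots Y_l$, this gives the \emph{subgoal}
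\[
\bigl(r(Y_1)\cdots r(Y_l)\,r(u),\ s\bigr).
\]
The pattern of a subgoal has length at most $k+1$.

\begin{lemma}\label{l:plan}
A goal is $(n+1)$-viable if and only if it has a plan whose subgoals are all $n$-viable.
\end{lemma}

\begin{proof}
Let $\tau_1\cdots\tau_kt$ be $(n+1)$-good, with $\tau_j\in A_j^*$. Obtain $\sigma_j$ by keeping the first occurrence of each letter in $\tau_j$. Then (G1) is preserved. The original prefix before a kept occurrence, or before $t$, lies in the language of its context. So the witnesses for (G2) provide $n$-viable subgoals.

Conversely, take a plan, and let $m\ge1$ bound the lengths of words witnessing its subgoals. Replace each $\sigma_j=u_1\cdots u_l$ by $u_1^m(u_1u_2)^m\cdots(u_1\cdots u_l)^m$. Consider the first occurrence of a letter in one of these factors, or the final $t$, and let its context be $Y_1\cdots Y_p$. It is preceded by $m$ listings of $Y_1$, then $m$ listings of $Y_2$, and so on. A word of length at most $m$ over $r(Y_i)$ can be distributed over $m$ listings of $Y_i$, one letter to each. Hence (G2) holds at this position, and so does (G1). Both conditions then hold at all later occurrences of the same letter.
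\end{proof}

Say that $(P',t)$ \emph{dominates} $(P,t)$ if $P$ is a subword of $P'$. A goal that dominates an $n$-viable goal is $n$-viable. Consider sequences of goals whose $i$-th pattern has length at most $i+1$, and in which no goal dominates an earlier one. View a goal as the word $Pt$ over $2^T\uplus T$. Then Fact~\ref{f:length} bounds the length of these sequences by a hyper-Ackermannian number $\ell$.

We claim that an $\ell$-viable goal $(A,t)$ is $n$-viable for all $n$. Unfold it by Lemma~\ref{l:plan} into a tree whose nodes at depth $d$ are $(\ell-d)$-viable. Stop at each node that dominates one of its ancestors. By the choice of $\ell$, no node of depth $\ell$ needs to be expanded. So every node either has a plan whose subgoals are its children, or dominates such a node. By induction on $n$, all nodes are $n$-viable.

It therefore suffices to test $\ell$-viability. By Lemma~\ref{l:plan} this takes time elementary in $\ell+|T|$.

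\subsection{Lower bound}

Take a lossy channel system and a new letter $\#$. Split each transition $\delta=(q,\circ a,q')$, where $\circ\in\{!,?\}$, into two \emph{moves} $(q,\circ a,p_\delta)$ and $(p_\delta,\circ\#,q')$, with a new state $p_\delta$. We use concept names $Q_p$ for the states and $L_c$ for the letters, and declare all of these pairwise disjoint. We also use concept names $H_c$, roles $u$ and $r_0$, and a role $r_\mu$ for each move $\mu$. The remaining axioms are
\begin{align*}
&\top\subs\exists u.\exists r_0.\top,\qquad \top\subs\forall r_0.Q_{q_0},\\
&Q_p\subs\textstyle\bigsqcup_{\mu=(p,\circ c,p')}\exists r_\mu.Q_{p'} &&\text{for each state }p,\\
&L_c\subs\forall r_\mu.L_c,\qquad H_c\ds L_c &&\text{for all }c\text{ and }\mu,\\
&Q_p\subs\forall r_\mu.(Q_{p'}\sqcup L_c) &&\text{for }\mu=(p,!c,p'),\\
&Q_p\subs\forall r_\mu.Q_{p'},\qquad\top\subs\forall r_\mu.H_c &&\text{for }\mu=(p,?c,p').
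\end{align*}
We show that $\KB\not\ent{pref}\top\ds\bot$ if and only if the system has an infinite run. Hardness then follows from Fact~\ref{f:lcs}.

Suppose there is an infinite run. Write $\bar x=a_1\#\cdots a_k\#$ for $x=a_1\cdots a_k$. Build a sequence of columns, each consisting of letter objects followed by one state object. The first has no letters and has state $q_0$. A step from $(q,x)$ to $(q',x')$ adds two columns, with states $p_\delta$ and $q'$.
\begin{itemize}
\item For $!a$, their letters are $\bar xa$ and $\overline{x'}$.
\item For $?a$, their letters are $a\#\overline{x'}$ and $\#\overline{x'}$, and all their objects are put in $H_a$ and $H_\#$, respectively.
\end{itemize}
Each column maps monotonically to the preceding one: a letter goes to an equal letter, while the state and a newly written letter go to the old state. Let these maps give the $r_\mu$-predecessors. Add an object with an $r_0$-edge to the first column, and let $u$ be the universal relation. This is a confluent model of $\KB$, and it is smooth because the columns are finite.

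Conversely, suppose that $\KB\not\ent{pref}\top\ds\bot$. Say that a word of types \emph{shows} $(p,w)$ if its last letter contains $Q_p$ and the others spell $w$ through the names $L_c$. By Lemma~\ref{l:good} and two uses of (G2), for every $n$ there is a non-empty $n$-good word all of whose letters contain $Q_{q_0}$. Its first letter is an $n$-good word showing $(q_0,\varepsilon)$.

Let $n\ge1$, and let an $(n+1)$-good word show $(p,c_1\cdots c_k)$. Its last letter contains $\exists r_\mu.Q_{p'}$ for some move $\mu=(p,\circ c,p')$. Cut the witness for (G2) after its first letter containing $Q_{p'}$. We obtain an $n$-good word showing some $(p',w')$. If $\mu$ writes $c$, then $w'\in c_1^*\cdots c_k^*c^*$. If $\mu$ reads $c$, then $w'\in c_1^*\cdots c_k^*$, and $w'$ begins with $c$ by (G1).

Put $W(x)=\#^*a_1^*\#^*\cdots a_k^*\#^*$. Start from $(q,w)$ with $w\in W(x)$, and apply the last paragraph twice. A transition $!a$ leads to a word in $W(xa)$. For a transition $?a$, the first move leads to a word of $W(x)$ beginning with $a$. This word lies in $a^*W(x')$ for some suffix $ax'$ of $x$. The second move leads to a word of $a^*W(x')$ beginning with $\#$, which lies in $W(x')$. In both cases we have made a step of the system. So there are runs of every length, and by K\H{o}nig's lemma there is an infinite one.\qed

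\section{Upper bounds in Theorems~\ref{t:mod} and~\ref{t:rank}}\label{a:upper}

From now on, a \emph{chain} is a finite strictly increasing sequence.

\begin{definition}[Quasimodel]
A \textbf{quasimodel} consists of \emph{blocks} $1,\dots,m$. Each block $i$ is either \emph{flat} or \emph{loose}, and has a non-empty set $A_i\subseteq T$. The \emph{nodes} are the pairs $(i,s)$ with $s\in A_i$. We put $(i,s)\prec(j,t)$ if $i<j$, or if $i=j$ is loose. Each role $r$ of $\Gamma$ is a relation on nodes, subject to the following conditions.
\begin{itemize}
\item[(Q1)] If $(j,t)\,r\,(i,s)$, then $s\in r(t)$.
\item[(Q2)] For each type $t$ that occurs, the first block $j_t$ containing it is flat. For each $\exists r.E\in t$, the node $(j_t,t)$ has an $r$-successor whose type contains $E$.
\item[(Q3)] The confluence condition holds for nodes.
\end{itemize}
For $C,D\in\Gamma$, the quasimodel \emph{satisfies} $C\ds D$ if, in the first block with a type containing $C$ (if any), all such types contain $D$.
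\end{definition}

\begin{lemma}\label{l:qsound}
Every quasimodel agrees on the DCIs over $\Gamma$ with an $\exists$-closed rational relation. If all its blocks are flat, it agrees with a finite confluent modular interpretation.
\end{lemma}

\begin{proof}
Take as levels the pairs $(i,q)$, ordered lexicographically, where $q=0$ if $i$ is flat and $q\in\mathbb Q$ if $i$ is loose. Level $(i,q)$ has an object $(i,s,q)$ for each $s\in A_i$. Fix an order embedding of the set of levels into $\mathbb Q$, and let $g(y)$ be the image of the level of $y$. For $x=(j,t,p)$ and $y=(i,s,q)$, put $x\,r\,y$ in either of two cases:
\begin{itemize}
\item[(i)] $(j,t)\,r\,(i,s)$, and either $j$ is flat or $p\ge g(y)$;
\item[(ii)] $(j_t,t)\,r\,(i,s)$.
\end{itemize}
Concept names are interpreted according to types, and all other roles are empty. By (Q1) and (Q2), each object satisfies exactly those concepts of $\Gamma$ that are in its type.

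This structure satisfies the confluence condition. Let $x\,r\,y$ and $z\prec y$. Replacing $x$ by $(j_t,t,0)\preceq x$ if necessary, we may assume case (i). By (Q3), some node $(j',t')\preceq(j,t)$ has an edge to the node of $z$. If $(j',t')=(j,t)$, then $x\,r\,z$ because $g(z)<g(y)$. Otherwise take $x'=(j',t',p')$, where $p'=g(z)$ if $j'$ is loose and $p'=0$ if it is flat. Then $x'\prec x$ and $x'\,r\,z$.

Moreover, if $y$ has $r$-predecessors, then it has one on a least level. This level is $(j,0)$ or $(j,g(y))$, where $j$ is the first block with an edge to the node of $y$.

The structure need not be smooth, so we use Lewis's truth condition~\cite{Lewis}. Put $C\ds D$ if $C$ is empty, or there is a \emph{witness} $y_0\in C$ such that all instances of $C$ on levels up to that of $y_0$ are in $D$. This relation is rational. For (And), (Or) and (CM), use the lower of the two witnesses. For (RM), use an instance of $C\sqcap E$ not above the witness. The other properties are immediate. By (Q2), the relation agrees with the quasimodel over $\Gamma$.

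To verify $(\exists)$, we may assume that $C\ds D$ has a witness $y_0$. If $y_0$ has no $r$-predecessor, then nothing above $y_0$ has one, and so $\exists r.C$ is contained in $\exists r.D$. Otherwise let $x_0$ be a predecessor on the least level. Suppose that $x$ is not above $x_0$, and $x\,r\,y$ with $y\in C$. Either $y\in D$, or $y_0\prec y$. In the second case some $x'\preceq x$ has $x'\,r\,y_0$, and $x'=x$ by the choice of $x_0$. In both cases $x\in\exists r.D$. So $x_0$ is a witness for $\exists r.C\ds\exists r.D$.

If all blocks are flat, the structure is finite and $\ds$ is its induced relation.
\end{proof}

In a modular interpretation, the \emph{peg} of a realised type is the least level on which it is realised. Pegs exist by smoothness.

\begin{lemma}\label{l:qcomplete}
Every confluent modular interpretation agrees on the DCIs over $\Gamma$ with a quasimodel of at most $F_\omega(h(|T|))$ blocks, for a fixed primitive recursive $h$. If only finitely many levels lie below the last peg, it also agrees with a quasimodel whose blocks are all flat.
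\end{lemma}

\begin{proof}
Ignore the levels above the last peg. We consider partitions of the others into $m$ intervals, called blocks. A flat block is a single level, and every peg is a flat block. Let $A_i$ be the set of types realised in block $i$, and let $w_i$ be a word listing $A_i$. Put $k=(m|T|)^2+1$. Call the partition \emph{tight} if each loose block $i$ contains a chain whose types spell $w_i^k$.

\emph{There is a small tight partition.} Start with the pegs as flat blocks and the non-empty intervals between them as loose blocks, so that $m\le2|T|$. Suppose that a loose block $i$ has no chain spelling $w_i^k=b_1b_2\cdots$. For a level in this block, let $j$ be the length of the longest prefix of $w_i^k$ spelt by a chain in the block up to and including that level. The levels with a given value of $j$ form an interval. The type $b_{j+1}$ can occur only on the least level of this interval. Make that level flat, if it exists, and make the rest of the interval loose, if it is non-empty.

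This replaces block $i$ by at most $2k|T|$ blocks, and the new loose blocks have strictly fewer types. Count the loose blocks by their number of types, largest number first. The resulting vector in $\mathbb N^{|T|}$ decreases lexicographically, so the successive vectors form a bad sequence. Each step increases $\max(m,|T|)$ at most by applying a fixed polynomial. By Fact~\ref{f:length}, we reach a tight partition of the stated size.

Under the additional hypothesis we can instead make every level a flat block. That partition is trivially tight.

\emph{A tight partition gives a quasimodel.} Write $x\,\hat r\,y'$ if $x\,r\,y$ for some $y$ that has the type of $y'$ and is not below $y'$. The relation $\hat r$ contains $r$ and satisfies the confluence condition. Call $y$ \emph{$d$-deep} if its block $i$ is flat, or if block $i$ contains a chain below $y$ spelling $w_i^d$. Let
\[
R_d=\{(\text{node of }x,\ \text{node of }y)\mid x\,\hat r\,y\text{ and $y$ is $d$-deep}\}.
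\]
These sets decrease with $d$ and have fewer than $k$ elements. So $R_d=R_{d+1}$ for some $d<k$. Interpret $r$ by this $R_d$.

Condition (Q1) is clear. For (Q2), an object with an $r$-successor of type $s$ has an $\hat r$-successor of type $s$ on the peg of $s$, which is flat. For (Q3), take a pair in $R_d$, witnessed by $x$ and a $(d+1)$-deep $y$. Every node below the node of $y$ is realised by a $d$-deep $z\prec y$. This follows from tightness if the node is in an earlier block, and from the depth of $y$ if it is in the same loose block. Confluence gives $x'\preceq x$ with $x'\,\hat r\,z$, and the node of $x'$ is as required. Since pegs are flat blocks, the quasimodel satisfies the same DCIs over $\Gamma$ as the interpretation.
\end{proof}

By Theorem~\ref{t:reprat} and Lemmas~\ref{l:qsound} and~\ref{l:qcomplete}, both problems in Theorem~\ref{t:mod} can be decided by enumerating the quasimodels of the stated size. So they are in \Ack.

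Now let an $\exists$-closed relation be induced by a ranked interpretation. In Appendix~\ref{a:reprat} we can then take $\kappa(C)\in\mathbb N\cup\{\infty\}$ to be the least level of $C$. In the confluent interpretation built there, only finitely many levels lie below the minimal instances of any concept. By the two lemmas, the relation agrees over $\Gamma$ with a finite confluent modular interpretation. Conversely, every such interpretation is ranked and induces an $\exists$-closed relation. This proves the first claim of Theorem~\ref{t:rank}, and hence membership in $\Pi^0_1$.

\section{Lower bounds in Theorems~\ref{t:mod} and~\ref{t:rank}}\label{a:lower}

\subsection{Self-embedding constraints}

A \emph{layout} consists of a finite alphabet $\Sigma_1\uplus\dots\uplus\Sigma_s$, whose parts are called \emph{zones}, and finitely many \emph{constraints}. A constraint has a set of letters as its \emph{scope}, and specifies the permitted \emph{parent} letters for each letter in the scope. A \emph{solution} is a modular order $Z$, labelled by letters, with two properties.
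\begin{itemize}
\item Every zone occurs, and all objects of zone $i$ lie below all objects of zone $i+1$.
\item For each constraint, every chain $z_1\prec\dots\prec z_k$ labelled in the scope has a \emph{lift} $x_1\preceq\dots\preceq x_k$ in $Z$, where the letter of $x_i$ is a permitted parent of the letter of $z_i$.
\end{itemize}
A \emph{word solution} is a finite linearly ordered solution. For a word, each constraint simply asks for one weakly increasing parent map on the positions in its scope.

\begin{lemma}\label{l:layout}
From a layout one can compute, in polynomial time, a knowledge base $\KB$ with the following properties. If the layout has a word solution, then $\KB$ has a finite confluent modular model. Every confluent modular model of $\KB$ contains a solution as a suborder.
\end{lemma}

\begin{proof}
Use pairwise disjoint concept names $L_a$ for the letters, $P_1,\dots,P_{s-1}$, and $\cn{End}$. Write $Z_i=\bigsqcup_{a\in\Sigma_i}L_a$. The knowledge base contains $\top\subs\exists u.\cn{End}$. It contains $X\sqcup X'\ds X$ for all consecutive members $X,X'$ of the list $Z_1,P_1,Z_2,\dots,P_{s-1},Z_s,\cn{End}$. Each constraint has its own role $r$, with the axioms
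\[
\exists r.L_a\subs\textstyle\bigsqcup\{L_b\mid b\text{ is a permitted parent of }a\}\qquad(a\text{ in the scope}).
\]
For each $i<s$ there is a role $r_i$, with $\exists r_i.P_i\subs\cn{End}$ and $\exists r_i.Z_i\subs\lnot\cn{End}$. Finally, we add $\cn{End}\subs\exists r.\cn{End}$ for all these roles other than $u$.

Given a word solution, insert an instance of $P_i$ after zone $i$, and add an instance $e$ of $\cn{End}$ at the top. Let $u$ be universal. Every other role is $\{(f(y),y)\}$ for a total weakly increasing map $f$ with $f(e)=e$, and is therefore confluent. For a constraint, extend its parent map: give each remaining position the value at the next position in the scope, or $e$ if there is none. For $r_i$, let $f$ be the identity below the instance of $P_i$, and $e$ from there on. All axioms hold.

Conversely, take a confluent modular model and a minimal instance $e$ of $\cn{End}$. Let $Z$ consist of the objects below $e$ that belong to some $L_a$. For each of the roles $r\ne u$, the object $e$ has an $r$-successor in $\cn{End}$, and that successor is not below $e$. Apply confluence repeatedly, from the top down. Every chain $z_1\prec\dots\prec z_k$ below $e$ then has $r$-predecessors $x_1\preceq\dots\preceq x_k\preceq e$. For the role of a constraint and a chain in its scope, these predecessors form a lift in $Z$.

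By the DCIs, each member of the list is non-empty, and its minimal instances lie below all instances of the next member. Let $p$ be minimal in $P_i$, and suppose that $p\prec z\prec e$ with $z\in Z_i$. Take $r_i$-predecessors $x_1\preceq x_2\preceq e$ of $p$ and $z$. Then $x_1\in\cn{End}$ and $x_2\notin\cn{End}$, contradicting the minimality of $e$. So no object of zone $i$ in $Z$ is above $p$, whereas all objects of zone $i+1$ are.
\end{proof}

\subsection{Cells}

A solution may be infinite, and may have several letters on one level. The next notions deal with both difficulties.

A \emph{colouring} $\chi$ is a function on letters. A \emph{run} of a chain is a maximal monochromatic interval of it. For $Y\subseteq Z$, let $\alt_\chi(Y)$ be the supremum of the number of runs of chains in $Y$. If $\alt_\chi(Y)=K<\infty$, call a chain in $Y$ \emph{full} when it has $K$ runs. The \emph{cell} $Y^i$ consists of the objects that lie in the $i$-th run of some full chain.

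\begin{lemma}\label{l:cells}
Let $\alt_\chi(Y)=K<\infty$.
\begin{itemize}
\item[(a)] If $z\in Y^i$, $z'\in Y^j$ and $z\preceq z'$, then $i\le j$. If moreover $i=j$, then $z$, $z'$ and all objects of $Y$ between them have the same colour.
\item[(b)] If $X\subseteq Y$ and $\alt_\psi(X)=\infty$ for a colouring $\psi$, then $\alt_\psi(X\cap Y^i)=\infty$ for some $i$.
\item[(c)] Suppose that $\alt_\chi(Y')=K$, and that under some constraint all chains in $Y$ have lifts in $Y'$ that change colours by a fixed permutation. Then all chains in $Y^i$ have such lifts in $Y'^i$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Follow a full chain up to $z$, pass through any chain between $z$ and $z'$, and follow a full chain from $z'$ on. The result has at least $K+i-j$ runs, and more if the colour changes between $z$ and $z'$.

(b) At most $K$ levels of $Y$ carry two colours, since $K+1$ such levels would give a chain with $K+1$ runs. An object on any other level can be inserted or substituted into a full chain, so it lies in a cell. By (a), after deleting at most $K$ objects, any chain in $X$ is a concatenation of chains in $X\cap Y^1,\dots,X\cap Y^K$. Each deletion removes at most two runs.

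(c) By the construction in (a), a chain in $Y^i$ lies within the $i$-th run of a full chain. A lift of that full chain, with repetitions deleted, is full in $Y'$, and the runs correspond.
\end{proof}

\subsection{A yardstick}

Fix $N\ge8$. We define a layout with $2N+2$ zones. A \emph{yardstick letter} consists of a zone number, a word $d$ of at most $N$ \emph{digits} from $\mathbb Z_4$, and some $b\in\mathbb Z_4$. In zone $i\le N+1$ we require $d=\varepsilon$ and $b\equiv i$. In zone $N+1+i$ we require that $d$ begins with $i\bmod 4$. The \emph{parity} of a letter is that of $b$.

For $1\le l\le N+1$, the colour $\chi_l$ of a letter is the digit $d_l$ if $|d|\ge l$. Otherwise it is the \emph{leaf colour} $\bar b$, which is distinct from all digits. The \emph{value} $v_l$ is $d_l$ in the first case and $0$ in the second.

For each $l\le N$, each $c\in\mathbb Z_4$ and each colour $\gamma$ there is a constraint $\rho_{l,c,\gamma}$. Its scope is the set of all yardstick letters. It permits a yardstick letter $x$ as parent of $z$ if:
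\begin{itemize}
\item[(Y1)] $\chi_j(x)=\chi_j(z)$ for all $j<l$;
\item[(Y2)] $v_l(x)\in\{c,c+1\}$ if and only if $v_l(z)\in\{c,c+1\}$;
\item[(Y3)] if $\chi_l(z)$ is the digit $c+1$, then $v_l(x)=c$, and $x$ is odd if and only if $\chi_{l+1}(z)=\gamma$.
\end{itemize}
Informally, the number of parts of a stretch with digit $c+1$ is bounded in terms of the length of a neighbouring stretch with value $c$.

\begin{lemma}\label{l:finite}
In every solution, $\alt_{\mathrm{parity}}(Z)$ is finite.
\end{lemma}

\begin{proof}
Call a set $X$ \emph{wild} if $\alt_{\mathrm{parity}}(X)=\infty$. We prove the following claim by downward induction on $l$.
\begin{quote}
If $\alt_{\chi_l}(Y)<\infty$, and chains in $Y$ have lifts in $Y$ under all $\rho_{j,c,\gamma}$ with $j\ge l$, then $Y$ is not wild.
\end{quote}
The case $l=1$ gives the lemma, since $\chi_1$ is constant on each zone. The case $l=N+1$ holds because $\chi_{N+1}$ determines the parity.

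Let $l\le N$, and suppose that $Y$ is wild. By Lemma~\ref{l:cells}(b), some $\chi_l$-cell of $Y$ is wild. By (Y1) and Lemma~\ref{l:cells}(c), each cell is closed under lifts for the constraints with $j>l$. So, by the induction hypothesis, every wild cell $W$ has $\alt_{\chi_{l+1}}(W)=\infty$. A wild cell meets infinitely many levels, so it is $\chi_l$-monochromatic by Lemma~\ref{l:cells}(a). Its colour is a digit, because a leaf colour would determine $\chi_{l+1}$.

List the wild cells in order, and give them integer \emph{heights}. The first has height $0$. From one to the next, the height rises by $1$ if the digit rises by $1$ modulo $4$, falls by $1$ if the digit falls by $1$, and is otherwise unchanged. Let $W$ be a wild cell of least height, and let its digit be $c+1$. For some colour $\gamma$, the property $\chi_{l+1}=\gamma$ alternates unboundedly on $W$.

Let $\mu$ be the two-valued colouring that records whether $v_l\in\{c,c+1\}$. It is determined by $\chi_l$, so $\alt_\mu(Y)<\infty$. By Lemma~\ref{l:cells}(b), the property $\chi_{l+1}=\gamma$ alternates unboundedly on $W\cap V$ for some $\mu$-cell $V$. By (Y2) and Lemma~\ref{l:cells}(c), chains in $W\cap V$ have $\rho_{l,c,\gamma}$-lifts in $V$. By (Y3), the objects of $V$ with value $c$ therefore form a wild set. By Lemma~\ref{l:cells}(b) again, $V$ meets a wild $\chi_l$-cell $W'$ with digit $c$.

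Choose $z\in W\cap V$ and $z'\in W'\cap V$. By Lemma~\ref{l:cells}(a), a wild cell listed between $W$ and $W'$ lies within the levels from $z$ to $z'$. It meets infinitely many levels, so it has an object strictly between $z$ and $z'$. By Lemma~\ref{l:cells}(a) for $\mu$, its digit is $c$ or $c+1$. Hence the list leads from $W$ to $W'$ through these two digits only. The height of $W'$ is therefore one less than that of $W$, a contradiction.
\end{proof}

\begin{lemma}\label{l:long}
There is a word solution of length at least $F_N(N)$ whose parities alternate.
\end{lemma}

\begin{proof}
For $k\ge8$, define sequences $B_j(k)$ of digit words. The sequence $B_0(k)$ consists of $k+1$ empty words. The sequence $B_{j+1}(k)$ consists of groups $0,\dots,k+1$. Group $0$ consists of $k+1$ empty words. Group $i\ge1$ is $B_j(k_i)$ with the digit $i\bmod4$ prefixed to every entry, where $k_1=k$ and $k_{i+1}=F_j(k_i)$. By induction, $B_j(k)$ has length at least $F_j(k)$. In particular, group $i-1$ has at least $k_i$ entries.

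Take $B_N(N)$, and give its $p$-th entry $b=p\bmod4$. The entries of group $0$ and the other $N+1$ groups are the zones.

We define the parent map for $\rho_{l,c,\gamma}$. The entries that begin with a given word of $l-1$ digits, if there are any, form a copy of some $B_{N-l+1}(k)$. Within each copy, consider each group $i\ge1$ with $i\equiv c+1$. Send all of group $i-1$ to its own first position. In group $i$, the colour $\gamma$ of $\chi_{l+1}$ occupies at most $\lceil(k_i+1)/4\rceil$ intervals. So the property $\chi_{l+1}=\gamma$ has at most $k_i/2+3\le k_i-1$ runs there. Send these runs, in order, to consecutive positions of group $i-1$. Start at its first or second position, whichever has the parity required by (Y3). All other positions are their own parents. The map is weakly increasing and satisfies (Y1)--(Y3).
\end{proof}

\subsection{Verifying a computation}

We use a standard normal form. A finite automaton that goes round a circular tape of $M$ cells, rewriting each cell, can simulate one step of a Turing machine in a bounded number of rounds. It rejects if the tape is too short. So from a deterministic machine and an input we obtain a finite set $Q$, a map $\varphi\colon Q^2\to Q$, elements $q_0,\square\in Q$ and a set $\mathit{Acc}\subseteq Q$ with the following property. For $M\ge1$, let
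\[
x_1=q_0,\qquad x_k=\varphi(x_{k-1},x_{k-M})\ \ (k\ge2),\qquad x_k=\square\ \ (k\le0).
\]
If $x_k\in\mathit{Acc}$ for some $M$ and $k\geq 1$, then the machine halts. If it halts, then $x_K\in\mathit{Acc}$ for some even $M\ge4$ and even $K\ge2M+4$, both polynomial in the input length and the running time.

The \emph{computation layout} has eleven zones, grouped into five \emph{segments}. Each letter has a parity, which its zone restricts as follows:
\[
\underbrace{\text{odd}}_{S_1}\quad
\underbrace{\text{even, any, even}}_{S_2}\quad
\underbrace{\text{odd, any, even}}_{S_3}\quad
\underbrace{\text{odd, any, odd}}_{S_4}\quad
\underbrace{\text{even}}_{S_5}.
\]
The letter of $S_1$ has \emph{content} $q_0$. Every other letter carries a pair $(\alpha,\beta)\in Q^2$ and has content $\varphi(\alpha,\beta)$. In $S_2$ we require $\beta=\square$. In $S_5$ we require that the content is in $\mathit{Acc}$. Write $S_{ij}=S_i\cup\dots\cup S_j$. There are three constraints.
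\begin{itemize}
\item[(C1)] A letter of $S_{25}$ needs a parent in $S_{14}$ of opposite parity and with content $\alpha$.
\item[(C2)] A letter of $S_{35}$ needs a parent in $S_{13}$ of equal parity and with content $\beta$.
\item[(C3)] A letter of $S_{13}$ needs a parent in $S_{35}$ of equal parity.
\end{itemize}

\begin{lemma}\label{l:comp}
If the machine halts, there is a word solution of length $K$ whose parities alternate. If there is a solution with $\alt_{\mathrm{parity}}(Z)<\infty$, then the machine halts.
\end{lemma}

\begin{proof}
For the first claim, give position $k$ the parity of $k$ and, for $k\ge2$, the pair $(x_{k-1},x_{k-M})$. Let the segments end at positions $1$, $M$, $K-M$, $K-1$ and $K$. The three parent maps send $k$ to $k-1$, $k-M$ and $k+M$.

For the second claim, all cells are taken with respect to parity. A full chain of a segment begins with the parity of its first zone and ends with that of its last zone, since otherwise it could be extended by a run. These parities differ across each boundary between segments. So the full chains of $S_{ij}$ are exactly the concatenations of full chains of its segments. The cells of $S_{ij}$ are thus the cells of its segments, in order.

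Now let $K=\alt(S_{15})$ and $M=\alt(S_{12})$. Both $S_{25}$ and $S_{14}$ have $K-1$ cells. By Lemma~\ref{l:cells}(c), every object in cell $k\ge2$ of $Z$ has a (C1)-parent in cell $k-1$. By (C2) and (C3), $\alt(S_{35})=\alt(S_{13})$. So every object in cell $k>M$ has a (C2)-parent in cell $k-M$. The objects in cells $2,\dots,M$ have $\beta=\square$. By induction, every object in cell $k$ has content $x_k$. Cell $K$ lies in $S_5$, so $x_K\in\mathit{Acc}$.
\end{proof}

\noindent\textbf{Proof of hardness in Theorem~\ref{t:rank}.}
Apply Lemma~\ref{l:layout} to the computation layout. A finite model yields a finite solution. So, by Lemma~\ref{l:comp}, the knowledge base has a finite confluent modular model if and only if the machine halts. By Appendix~\ref{a:upper}, $\KB\ent{rank}\top\ds\bot$ if and only if the machine does not halt.\qed

\medskip
\noindent\textbf{Proof of hardness in Theorem~\ref{t:mod}.}
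Take a problem in \Ack, decided by a machine in time $F_\omega(h(n))$ with $h$ primitive recursive. Make the machine loop instead of rejecting. For an input of length $n$, let $N=h(n)+n+c$, where $c\ge8$ is a constant depending on the machine. We have $F_N(N)\ge F_3(F_{N-1}(N))$, and $F_{N-1}(N)$ exceeds $n$, $c$ and the time bound. So, for large enough $c$, the number $K$ of Lemma~\ref{l:comp} is less than $F_N(N)$ on every accepted input.

Form the layout that has the yardstick zones followed by the computation zones, with the constraints of both. Add one more constraint: every computation letter needs a yardstick parent of equal parity.

If the input is accepted, concatenate the words of Lemmas~\ref{l:long} and~\ref{l:comp}. The first is longer than the second and both alternate in parity, so the result is a word solution. Conversely, in any solution the yardstick part has finite parity alternation, by Lemma~\ref{l:finite}. The added constraint transfers this bound to the computation part. By Lemma~\ref{l:comp}, the input is accepted.

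By Lemma~\ref{l:layout} and Theorem~\ref{t:reprat}, the input is rejected if and only if $\KB\ent{mod}\top\ds\bot$. The reduction is primitive recursive, and \Ack\ is closed under complement.\qed

\end{document}
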